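\documentclass[11pt]{article}
\usepackage{times,parskip}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\renewcommand{\paragraph}[1]{\textbf{#1}~~}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\sign}{sign}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\epsilon}
\newcommand{\bits}{\mathsf{b}}
\newcommand{\cube}[1]{\{\pm1\}^{#1}}
\newcommand{\nrm}[1]{\lVert #1\rVert}
\newcommand{\tor}[1]{\lVert #1\rVert_{\R/\Z}}

\title{The Precision Needed to Identify Polynomial Threshold Functions\\ from Their Chow Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give nearly matching upper and lower bounds, in every degree $d$, on how accurately the degree-$d$ Chow parameters of a polynomial threshold function on the hypercube must be known to identify it, among all bounded functions, up to error $2^{-k}$. \citet{DK} proved that the required number of bits of accuracy does not depend on the dimension, but its growth in $k$ was unknown for every $d\ge2$. We show that it is $k^{(1+o(1))k}$ for quadratic threshold functions and a tower of twos of height $\Theta(k)$ for cubic ones. For every $d\geq 3$ it is $A_d(\Theta(k))$, where $A_d$ is the $d$th function of the Ackermann hierarchy.

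The upper bounds come from lowering the degree through restrictions until only linear forms remain, and then placing these forms near rational subspaces of small height. They yield explicit running times for reconstructing polynomial threshold functions from their Chow parameters, including an elementary dependence on the error in the quadratic case.
\end{abstract}

\section{Introduction}

Many learning algorithms see their data only through low-order correlations between the label and the features. For threshold functions, this loses nothing in principle. \citet{Chow} proved that a halfspace on $\cube n$ is determined by its Fourier coefficients of degree at most one. Likewise, the sign of a degree-$d$ polynomial, or \emph{polynomial threshold function} (PTF), is determined by its Fourier coefficients of degree at most $d$ \citep{Bruck}. These coefficients are its \emph{Chow parameters}.

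A learner only has estimates of the Chow parameters, so it needs a robust form of this statement. For halfspaces, robust forms were developed by \citet{Goldberg}, \citet{OS} and \citet{DDFS}. The last of these papers shows that $O(k^3)$ bits of accuracy determine a halfspace up to error $2^{-k}$, and that $\Omega(k\log k)$ bits are necessary. Such bounds control the cost of reconstructing a halfspace from its Chow parameters and of learning with restricted focus of attention \citep{BD}.

Much less is understood in higher degree. \citet{DK} proved that for each $d$, some accuracy independent of $n$ suffices. They used this to reconstruct PTFs and to learn them with malicious noise. Their theorem is qualitative: the proof repeatedly enlarges a set of polynomials that vanish on most of the region where two functions disagree, and this leads to bounds of Ackermann type. The true dependence on the error was left open. To our knowledge, the literature does not exclude a quasi-polynomial relation in every fixed degree, nor does it give an elementary bound even for $d=2$. This paper determines the dependence in every degree.

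\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{llll}
Degree & Previous upper bound & Upper bound & Lower bound\\\hline
$d=1$ & $O(k^3)$ {\small\citep{DDFS}} & $O(k\log k)$ {\small(Cor.~\ref{cor:linear})} & $\Omega(k\log k)$ {\small\citep{DDFS}}\\
$d=2$ & finite & $(Ck\log k)^k$ {\small(Thm.~\ref{thm:up2})} & $(ck)^k$ {\small(Thm.~\ref{thm:low2})}\\
$d\ge3$ & finite & $A_d(Ck)$ {\small(Thm.~\ref{thm:upd})} & $A_d(k-C)$ {\small(Thm.~\ref{thm:lowd})}\\\hline
\end{tabular}
\caption{Bits of accuracy in the Chow vector needed to identify a degree-$d$ PTF up to error $2^{-k}$. Finiteness for $d\ge2$ is due to \citet{DK}. Here $A_3$ is the tower function and $A_{d+1}$ iterates $A_d$.}
\label{tab:results}
\end{table}

\subsection{Contributions}
Our results, collected in Table~\ref{tab:results}, are the following.
\begin{itemize}
\item For quadratic threshold functions, the Chow distance that guarantees error $\eps$ is
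\[
\exp\bigl(-(1/\eps)^{(1+o(1))\log_2\log_2(1/\eps)}\bigr).
\]
The upper and lower bounds agree on the leading constant in the exponent.
\item For each $d\ge3$, we determine the level of the Ackermann hierarchy at which the required precision lies, and we determine the argument of that function up to a constant factor.
\item We obtain explicit bounds for reconstruction and for learning with restricted focus of attention, and a lower bound for verifying a hypothesis in that model.
\end{itemize}

\paragraph{One recursion behind all the bounds.}
In the table, each degree is roughly the $k$-fold iterate of the one before it. A polynomial can have very different magnitudes on and off a hyperplane. Off the hyperplane, its sign can be governed by a factor of lower degree, and passing that region can cost as much as a whole problem of degree $d-1$. A set of measure $2^{-k}$ satisfies at most $k$ independent linear equations, which suggests that this happens at most $k$ times. The main work is to prove that nothing worse can happen, even though such a set may satisfy arbitrarily many independent equations of higher degree.

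\paragraph{Relation to earlier methods.}
The arguments of \citet{Goldberg}, \citet{DDFS} and \citet{DK} turn approximate vanishing on the disagreement region into exact vanishing of integer polynomials, and lose accuracy with each new equation. We also rely on integrality, but we use it for many polynomials at once, through an error bound in the style of \citet{Hoffman}. The only quantity that we iterate on is the mass of the disagreement region inside a few subcubes.

\section{Setup}

Probabilities and expectations are over uniform $x\in\cube n$ unless stated otherwise, and logarithms are in base two. We identify functions with their multilinear expansions. We write $h^{\le e}$, $h^{=e}$ and $h^{>e}$ for the parts of $h$ of the indicated degrees. The norm $\nrm{\cdot}$ is the $L_2$ norm for functions and the Euclidean norm for vectors. The letters $C$ and $c$ denote positive constants that depend only on $d$ and may change between occurrences. We take $C$ to be an integer.

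\paragraph{Function classes.}
A degree-$d$ PTF is a function $f=\sign(p)$, where $p$ has degree at most $d$. Without loss of generality, $p$ has no zero on the cube. We compare $f$ with an arbitrary $g:\cube n\to[-1,1]$ through $h=(f-g)/2$. The \emph{error} is $\E|h|$, which equals $\Pr[f\ne g]$ for Boolean $g$. The \emph{Chow distance} is $\nrm{h^{\le d}}$, which is half the Euclidean distance between the two vectors of Chow parameters. A function $h$ arises in this way exactly when $|h|\le1$ and $hp\ge0$ everywhere.

\paragraph{Chow precision.}
For an integer $k\ge2$, define
\[
\bits_d(k)=\sup\Bigl\{\log\frac1{\nrm{h^{\le d}}}\ \Bigm|\ n\ge1,\ f\text{ a degree-$d$ PTF},\ |g|\le1,\ \E|h|\ge2^{-k}\Bigr\}.
\]
Thus Chow distance below $2^{-\bits_d(k)}$ forces error below $2^{-k}$ in every dimension, and no larger threshold does.

\paragraph{The Ackermann hierarchy.}
Write $F^{(j)}$ for the $j$-fold iterate of $F$. Set $A_2(x)=2^x$ and $A_{d+1}(x)=A_d^{(x)}(1)$. Then $A_3(x)$ is a tower of $x$ twos. Each $A_d$ is increasing, and for integers $x\ge1$ it satisfies $A_d(x)\ge2^x$ and $A_d(x+1)\ge A_d(x)+2$.

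\paragraph{Recap: Anticoncentration and weights.}
We use the following published results.

\begin{fact}[\citealp{RV,MNV}]\label{fact:lo}
Let $q$ have degree $e$, where $1\le e\le d$. Suppose that $q$ has $r$ monomials of degree $e$ on pairwise disjoint sets of variables, each with a coefficient of magnitude at least $1$. Then $\Pr[|q|\le1/2]\le Cr^{-c}$.
\end{fact}

\begin{fact}[Bonami and Paley--Zygmund; see \citealp{OD}, Chapter 9]\label{fact:pz}
If $\deg q\le d$, then $\Pr[|q|\ge\nrm q/2]\ge c$.
\end{fact}

\begin{fact}[\citealp{Esseen}]\label{fact:esseen}
For every real random variable $X$, every $a\in\R$ and every $R>0$,
$\Pr[|X-a|\le R]\le CR\int_0^{1/R}|\E\exp(2\pi i\theta X)|\,d\theta$.
\end{fact}

\begin{fact}[\citealp{Hastad}]\label{fact:hastad}
For all large $n$, some halfspace on $\cube n$ has no representation $\sign(w_0+w\cdot x)$ with integer coefficients of magnitude at most $n^{cn}$.
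\end{fact}

We also use Minkowski's second theorem: a lattice of rank $m$ and determinant $\Delta$ contains $m$ linearly independent vectors whose lengths have product at most $m^{m/2}\Delta$.

\section{Chow Precision of Quadratic Threshold Functions}\label{sec:quad}

Chow's argument rests on the inequality $\E|hp|=\E[hp]\le\nrm{h^{\le d}}\nrm p$. It gives a robust theorem whenever $|p|$ is rarely much smaller than $\nrm p$. On the cube this can fail badly. For large $B$, the polynomial
\begin{equation}\label{eq:example}
p_1(x)+B(z_1+z_2)\,q(y)
\end{equation}
is negligible compared with its norm on half of the cube, and $p_1$ may have the same form again. Our first theorem bounds the loss that any quadratic polynomial can cause.

\begin{theorem}\label{thm:up2}
For all sufficiently large $k$, $\ \bits_2(k)\le(Ck\log k)^k$.
\end{theorem}

The proof, in Appendix~\ref{app:quad}, has three steps. First, we fix $2^{O(k)}$ variables so that every restriction of $p$ is a linear form up to a small remainder. These forms depend affinely on the fixed variables, so they are determined by their values on an affine basis of restrictions. We pick the basis greedily, by decreasing mass of $|h|$.

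Second, if a restriction carries mass $2^{-L}$, then its linear form has a short interval of probability roughly $2^{-L}$. This places the form near a rational subspace of height $L^{O(L)}$. After deleting a little mass we can make $h$ exactly orthogonal to the resulting integer polynomials, and Chow's argument applies to the rest of $p$.

Third, we apply this to each initial segment of the basis. Either the Chow distance is large, or the next basis element has mass at least roughly $L^{-O(L)}$. Only the last $k+1$ basis elements can have very small mass, so the map $L\mapsto L\log L$ is applied about $k$ times.

All of these applications are needed.

\begin{theorem}\label{thm:low2}
For all sufficiently large $k$, $\ \bits_2(k)\ge(ck)^k$.
\end{theorem}

The proof, in Appendix~\ref{app:lower}, uses polynomials of the form \eqref{eq:example}. We keep a given example on the hyperplane $z_1+z_2=0$. Off the hyperplane, we cancel its low-degree coefficients exactly, by a correction that is hidden inside an example of degree one less.

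\paragraph{Halfspaces.}
For $d=1$ no iteration is required, and the second step alone meets the lower bound of \citet{DDFS}.

\begin{corollary}\label{cor:linear}
For all $k\geq 2$, $\ \bits_1(k)\le Ck\log k$.
\end{corollary}

\section{Chow Precision in Higher Degree}\label{sec:high}

For $d\ge3$, one round of restrictions leaves polynomials of degree $d-1$. We then restrict again, with a number of variables that depends on the masses found in the previous round. Each round adds one level of iteration.

\begin{theorem}\label{thm:upd}
For every $d\ge3$ and $k\ge2$, $\ \bits_d(k)\le A_d(Ck)$.
\end{theorem}

Two features of the proof, given in Appendix~\ref{app:high}, make the bound tight. In the innermost round, one step loses only a quasi-polynomial amount, so the whole round has elementary cost. In the outermost round there are only $k+O(1)$ steps. The construction used for Theorem~\ref{thm:low2} gives the matching lower bound.

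\begin{theorem}\label{thm:lowd}
For every $d\ge3$ there is a constant $C$ such that $\bits_d(k)\ge A_d(k-C)$ for all $k>C$.
\end{theorem}

\paragraph{Discussion: Reconstruction and learning.}
In the model of $d$-restricted focus of attention ($d$-RFA) of \citet{BD}, the learner picks $d$ coordinates before each uniformly random example is drawn. It sees only those coordinates and the label. The reconstruction method of \citet{TTV}, \citet{DDFS} and \citet{DK} now has explicit guarantees.

\begin{corollary}\label{cor:alg}
Let $b\ge\bits_d(k)$ be the upper bound in Table~\ref{tab:results}.
\begin{enumerate}
\item Given the Chow vector of a degree-$d$ PTF $f$ to Euclidean accuracy $2^{-b}/6$, a randomized algorithm finds, with probability $0.9$ and in time $\mathrm{poly}(n^d,2^b)$, a degree-$d$ PTF with error at most $2^{1-k}$. Hence degree-$d$ PTFs can be learned to this error in the $d$-RFA model in time $\mathrm{poly}(n^d,2^b)$.
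\item There are a degree-$d$ PTF $f$ and a bounded $g$ with error at least $2^{-k}$ such that distinguishing labels $f(x)$ from labels in $\{\pm1\}$ with conditional mean $g(x)$ takes $\Omega(2^{\bits_d(k)})$ examples in the $d$-RFA model.
\end{enumerate}
\end{corollary}

\section{Discussion}

The precision in the robust Chow theorem is now known, up to the small gaps in Table~\ref{tab:results}, in every fixed degree. We end with three questions.
\begin{enumerate}
\item \textit{Can both functions be threshold functions?} As in the theorems of \citet{DDFS} and \citet{DK}, our $g$ is any bounded function. Our upper bounds therefore apply to pairs of PTFs, but our lower bounds do not produce such pairs. A construction that did would extend the second part of Corollary~\ref{cor:alg} from verification to noiseless learning.
\item \textit{What is the exact height of the tower?} For $d=3$ it lies between $k-O(1)$ and $O(k)$. The quadratic case suggests $(1+o(1))k$.
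\item \textit{Which other distributions behave in this way?} We use that the variables are independent and unbiased. It would be useful to know the precision for biased or weakly dependent features.
\end{enumerate}

\begin{thebibliography}{99}\small
\bibitem[Ben-David and Dichterman(1998)]{BD} S.~Ben-David and E.~Dichterman. Learning with restricted focus of attention. \emph{J. Comput. Syst. Sci.}, 1998.
\bibitem[Bruck(1990)]{Bruck} J.~Bruck. Harmonic analysis of polynomial threshold functions. \emph{SIAM J. Discrete Math.}, 1990.
\bibitem[Chow(1961)]{Chow} C.~K. Chow. On the characterization of threshold functions. In \emph{Symposium on Switching Circuit Theory and Logical Design}, 1961.
\bibitem[De et~al.(2014)]{DDFS} A.~De, I.~Diakonikolas, V.~Feldman, and R.~A. Servedio. Nearly optimal solutions for the Chow parameters problem and low-weight approximation of halfspaces. \emph{J. ACM}, 2014. arXiv:1206.0985.
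\bibitem[Diakonikolas and Kane(2019)]{DK} I.~Diakonikolas and D.~M. Kane. Degree-$d$ Chow parameters robustly determine degree-$d$ PTFs (and algorithmic applications). In \emph{STOC}, 2019. arXiv:1811.03491.
\bibitem[Diakonikolas et~al.(2014)]{DSTW} I.~Diakonikolas, R.~A. Servedio, L.-Y. Tan, and A.~Wan. A regularity lemma and low-weight approximators for low-degree polynomial threshold functions. \emph{Theory of Computing}, 2014.
\bibitem[Esseen(1966)]{Esseen} C.-G. Esseen. On the Kolmogorov--Rogozin inequality for the concentration function. \emph{Z. Wahrsch. Verw. Gebiete}, 1966.
\bibitem[Goldberg(2006)]{Goldberg} P.~W. Goldberg. A bound on the precision required to estimate a Boolean perceptron from its average satisfying assignment. \emph{SIAM J. Discrete Math.}, 2006.
\bibitem[Hal\'asz(1977)]{Halasz} G.~Hal\'asz. Estimates for the concentration function of combinatorial number theory and probability. \emph{Period. Math. Hungar.}, 1977.
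\bibitem[H{\aa}stad(1994)]{Hastad} J.~H{\aa}stad. On the size of weights for threshold gates. \emph{SIAM J. Discrete Math.}, 1994.
\bibitem[Hoffman(1952)]{Hoffman} A.~J. Hoffman. On approximate solutions of systems of linear inequalities. \emph{J. Res. Nat. Bur. Standards}, 1952.
\bibitem[Jain et~al.(2021)]{JSS} V.~Jain, A.~Sah, and M.~Sawhney. Anticoncentration versus the number of subset sums. \emph{Advances in Combinatorics}, 2021. arXiv:2101.07726.
\bibitem[Meka et~al.(2016)]{MNV} R.~Meka, O.~Nguyen, and V.~Vu. Anti-concentration for polynomials of independent random variables. \emph{Theory of Computing}, 2016.
\bibitem[O'Donnell(2014)]{OD} R.~O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.
\bibitem[O'Donnell and Servedio(2011)]{OS} R.~O'Donnell and R.~A. Servedio. The Chow parameters problem. \emph{SIAM J. Comput.}, 2011.
\bibitem[Razborov and Viola(2013)]{RV} A.~Razborov and E.~Viola. Real advantage. \emph{ACM Trans. Comput. Theory}, 2013.
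\bibitem[Rudelson and Vershynin(2008)]{RuV} M.~Rudelson and R.~Vershynin. The Littlewood--Offord problem and invertibility of random matrices. \emph{Adv. Math.}, 2008.
\bibitem[Tao and Vu(2009)]{TV} T.~Tao and V.~Vu. Inverse Littlewood--Offord theorems and the condition number of random discrete matrices. \emph{Ann. of Math.}, 2009.
\bibitem[Trevisan et~al.(2009)]{TTV} L.~Trevisan, M.~Tulsiani, and S.~Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. In \emph{CCC}, 2009.
\end{thebibliography}

\appendix

\section{Proofs from Section~\ref{sec:quad}: Upper Bounds}\label{app:quad}

The lemmas in this appendix hold for every $d$. Here and in Appendix~\ref{app:high}, fix $\eps=2^{-k}$, a degree-$d$ PTF $f=\sign(p)$, and a function $h=fD$ with $0\le D\le1$ and $\E D\ge\eps$. We seek a lower bound on $\delta=\nrm{h^{\le d}}$.

The \emph{mass} of an event $E$ is $\nu(E)=\E[D\mathbf 1_E]$, which is at most $\Pr[E]$. For $0<\lambda<\eps$, let
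\[
\sigma(\lambda)=\min\{\sigma\ge0:\ \nu(|p|>\sigma)\le\lambda\}.
\]
This is positive and nonincreasing in $\lambda$, and $\nu(|p|\ge\sigma(\lambda))\ge\lambda$.

\subsection{Three tools}

The first tool is a version of Chow's argument that ignores an integer part of $p$, however large its coefficients are.

\begin{lemma}\label{lem:cert}
Let $\Omega\subseteq\cube n$, $0<\lambda<\eps$, and $B,m\ge1$. Suppose that $p=\xi+\sum_{i=1}^mc_i\psi_i$ on $\Omega$, where the $c_i$ are real and $\xi,\psi_1,\dots,\psi_m$ have degree at most $d$. Suppose that $\nrm\xi\le B\sigma(\lambda)$, and that $\psi_i$ takes integer values of magnitude at most $H_i$, where $H_i\ge1$. Then
\[
\delta+\nu(\Omega^c)\ge\Bigl(\frac\lambda{4BK}\Bigr)^2,\qquad\text{where }K=(m+1)!\prod_iH_i .
\]
\end{lemma}

\begin{proof}
Put $\tau=\delta+\nu(\Omega^c)$, so that $|\E[fD\mathbf 1_\Omega\psi_i]|\le H_i\tau$. Among all $D'$ with $0\le D'\le D\mathbf 1_\Omega$ and $\E[fD'\psi_i]=0$ for every $i$, choose one that maximizes $\E D'$. Let $D''=D\mathbf 1_\Omega-D'$ and $a(x)=f(x)(\psi_i(x))_{i\le m}\in\Z^m$.

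We claim that $\E D''\le K^2\tau$. Assume that $D''\neq0$. The origin is not a convex combination of the vectors $a(x)$ with $D''(x)>0$, since a small multiple of such a combination could be added to $D'$. So the polyhedron
\[
\{u\in\R^m:\ a(x)\cdot u\ge1\text{ whenever }D''(x)>0\}
\]
is nonempty. A minimal face is the solution set of some of these constraints taken as equations. By Cramer's rule, it contains a point with $|u_i|\le m!\prod_lH_l$ for all $i$. Therefore
\[
\E D''\le\E[D''\,a\cdot u]=\sum_iu_i\E[fD\mathbf 1_\Omega\psi_i]\le K^2\tau .
\]
It follows that $\zeta=\E[D-D']\le2K^2\tau$. With $\sigma=\sigma(\lambda)$, we have
\[
(\lambda-\zeta)\sigma\le\E[D'|p|]=\E[fD'p]=\E[fD'\xi]\le\nrm\xi\bigl(\delta+\nrm{D-D'}\bigr)\le B\sigma(\delta+\sqrt\zeta).
\]
Since $\delta,\zeta\le1$, this gives $\lambda\le2B\sqrt\zeta+B\sqrt\delta\le4BK\sqrt\tau$.
\end{proof}

The second tool is an inverse Littlewood--Offord theorem with a bound on the height. Its proof uses dissociated sets as in \citet{TV}, Fourier level sets as in \citet{Halasz}, and integer points near a line as in \citet{RuV}. Combining several copies of the concentration event is also a step in \citet{JSS}.

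\begin{lemma}\label{lem:linear}
Let $L\ge2$ be an integer and $\sigma>0$, and suppose that $\Pr[|w_0+w\cdot x|\le\sigma]\ge2^{-L}$. Then there are $m\le L$ nonzero vectors $a_1,\dots,a_m\in\Z^n$ such that $\prod_i\nrm{a_i}_1\le L^{CL}$ and $w$ is within distance $L^{CL}\sigma$ of their span.
\end{lemma}

\begin{proof}
Rescale so that $\sigma=1$.

\emph{Generators.} Let $G\subseteq[n]$ be a maximal set such that $|\sum_{j\in G}c_jw_j|>1$ for all nonzero $c\in\{-1,0,1\}^G$. Once the other variables are fixed, at most one value of $x_G$ gives $|w_0+w\cdot x|\le1$. Hence $|G|\le L$. By maximality, for each $i$ there are $c_{ij}\in\{-1,0,1\}$ with
\begin{equation}\label{eq:gen}
\Bigl|w_i-\sum_{j\in G}c_{ij}w_j\Bigr|\le1 .
\end{equation}

\emph{Integer points near the line through $w$.} Let $t=2^l$ be the least power of two above $C_1L$, where $C_1\geq4$ is a large constant. Take independent copies $x^0,\dots,x^{l-1}$ of $x$, and let $X=\sum_{j<l}2^{j-1}w\cdot x^j$. With probability at least $2^{-lL}$, $X$ lies in a fixed interval of length $t$.

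Write $\tor u$ for the distance from $u$ to $\Z$. We have
\[
\prod_{j<l}|\cos(\pi2^ju)|\le\exp\bigl(-c\min\{1,t^2\tor u^2\}\bigr).
\]
For $\tor u\le1/t$ this follows from the last factor. Otherwise the product equals $|\sin(\pi tu)/(t\sin\pi u)|\le1/2$. Thus
\[
|\E\exp(2\pi i\theta X)|\le\exp(-c\Psi(\theta)),\qquad\text{where }\Psi(\theta)=\sum_i\min\{1,t^2\tor{\theta w_i}^2\}.
\]
Apply Fact~\ref{fact:esseen} with $R=2t$. It shows that $\Psi\le C_2lL$ on at least a $c2^{-lL}$ fraction of $I=[0,1/(2t)]$, where $C_2$ does not depend on $C_1$. Cover $(\R/\Z)^G$ by $(2Lt)^{|G|}$ closed boxes of side $1/(2Lt)$. By pigeonhole, there is a compact $\Theta\subseteq I$ of relative measure $\beta\ge L^{-CL}$ on which $\Psi\le C_2lL$ and $(\theta w_j)_{j\in G}$ stays in one box.

Let $\theta\in\Theta-\Theta$. By \eqref{eq:gen}, $\tor{\theta w_i}\le L/(2Lt)+|\theta|\le1/t$ for all $i$. Since $\sqrt\Psi$ is even and subadditive,
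\[
t^2\sum_i\tor{\theta w_i}^2=\Psi(\theta)\le4C_2lL\le t^2
\]
when $C_1$ is large enough. So the integer vector $v(\theta)$ nearest to $\theta w$ satisfies $\nrm{v(\theta)-\theta w}\le1$. The integer $v_i(\theta)-\sum_jc_{ij}v_j(\theta)$ has magnitude at most $(L+2)/t<1$, so it is zero. All the vectors $v(\theta)$ therefore lie in one subspace of dimension at most $L$.

\emph{Bounding the height.} Let $\theta_0$ be the diameter of $\Theta$. Let $\theta_{j+1}$ be the largest element of $\Theta-\Theta$ that is at most $\theta_j/2$. It is positive, because $\Theta$ is infinite and bounded. Put $\rho_j=\theta_j/\theta_{j+1}\ge2$.

In each half of an interval of length $\theta_j$, the points of $\Theta$ have diameter at most $\theta_{j+1}$. By induction, $\Theta$ is covered by $2^j$ intervals of length $\theta_j$. Writing $|\Theta|$ for its Lebesgue measure, we get for all $j$ that
\begin{equation}\label{eq:gaps}
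\prod_{i<j}\frac{\rho_i}2=\frac{\theta_0}{2^j\theta_j}\le\frac{\theta_0}{|\Theta|}\le\frac1\beta .
\end{equation}
Let $V_j$ be the span of $\{v(\theta_i):i\ge j\}$, which is $\{0\}$ for large $j$. The distance from $v(\theta_j)$ to $V_{j+1}$ is at most
\[
\nrm{v(\theta_j)-\rho_jv(\theta_{j+1})}\le1+\rho_j\le3\rho_j/2 .
\]
Take the $m\le L$ vectors $v(\theta_j)$ with $V_j\ne V_{j+1}$, in order of decreasing $j$. They span $V_0$. By Gram--Schmidt and \eqref{eq:gaps}, in which every factor is at least $1$, they generate a sublattice of $\Z^n$ of determinant at most $3^m/\beta$. Minkowski's theorem gives integer vectors $a_1,\dots,a_m$ that span $V_0$, with $\prod_i\nrm{a_i}\le L^{CL}$. Integer vectors satisfy $\nrm a_1\le\nrm a^2$. Finally, $\nrm{w-v(\theta_0)/\theta_0}\le1/\theta_0\le2t/\beta$.
\end{proof}

The third tool removes the top degree by fixing a few variables. It plays the role of the regularity lemma of \citet{DSTW}.

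\begin{lemma}\label{lem:hub}
Let $q$ have degree at most $e$, where $1\le e\le d$. Suppose that $\Pr[|q|\le\sigma]\ge\lambda$, where $\sigma>0$ and $0<\lambda\le1/2$. Then there is a set $T$ of at most $\lambda^{-C}$ variables such that the terms of $q^{=e}$ that avoid $T$ have total norm at most $\lambda^{-C}\sigma$.
\end{lemma}

\begin{proof}
For a set $S$ of variables, let $W(S)=\sum_{A\subseteq S,\,|A|=e}\hat q(A)^2$. Call $S$ \emph{heavy} if $W(S)\ge C_1\sigma^2$, where $C_1$ is a large constant.

Suppose that $S_1,\dots,S_N$ are disjoint and heavy. Give each variable $i$ an independent uniform color $\kappa(i)\in[e]$ and sign $s_i$. Set $x_i=s_iz_{j,\kappa(i)}$ for $i\in S_j$, where the $z_{j,a}$ are independent signs, and set $x_i=s_i$ for all other $i$. Then $x$ is uniform. Given $(\kappa,s)$, the function $q$ has degree at most $e$ in $z$, and the coefficient of $z_{j,1}\cdots z_{j,e}$ is
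\[
Y_j=\sum_{A\subseteq S_j,\ |A|=e,\ \kappa(A)=[e]}\hat q(A)\prod_{i\in A}s_i .
\]
As a function of $\kappa$, the quantity $\E_sY_j^2$ lies in $[0,W(S_j)]$ and has mean $(e!/e^e)W(S_j)$. So it is at least $cW(S_j)$ with probability at least $c$. By Fact~\ref{fact:pz}, $\Pr[|Y_j|\ge2\sigma]\ge c$ when $C_1$ is large. The $Y_j$ are independent. By Chebyshev's inequality, at least $cN$ of them have magnitude at least $2\sigma$, except with probability $C/N$. Fact~\ref{fact:lo} now gives $\lambda\le CN^{-c}$. Hence the size of any disjoint family of heavy sets is bounded by a positive integer $N_0\le\lambda^{-C}$.

Assign the variables independently and uniformly to $2N_0$ blocks, and let $S$ be the first block. By symmetry, the event $E$ that $S$ is not heavy has probability at least $1/2$. Put $\rho=(2N_0)^{-e}$, and call a set $A$ of size $e$ \emph{rare} if $\Pr[A\subseteq S\mid E]\le\rho/2$. Given $t$ disjoint rare sets, let $Z$ count those contained in $S$. Then
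\[
t\rho\ge\operatorname{Var}Z\ge\Pr[E]\,(\E[Z\mid E]-\E Z)^2\ge(t\rho)^2/8,
\]
so $t\le8/\rho$. Let $T$ be the union of a maximal disjoint family of rare sets. Then $|T|\le8e/\rho$. No set that avoids $T$ is rare, so $(\rho/2)W(T^c)\le\E[W(S)\mid E]\le C_1\sigma^2$.
\end{proof}

\subsection{Frames and pivots}

For $J\subseteq[n]$, write $x=(s,y)$ with $s=x_J$, and let $p_s(y)=p(s,y)$. Let $M\ge4/\eps$ be an integer. An \emph{$(e,M)$-frame} is a pair $(J,\Sigma)$ with $|J|\le M$ and $\Sigma\subseteq\cube J$ such that
\[
\nrm{p_s^{>e}}\le M\sigma(1/M)\qquad\text{for all }s\in\Sigma .
\]
The \emph{deficit} of $\Sigma$ is $\eta(\Sigma)=\nu(x_J\notin\Sigma)$. We put $Q=(|J|+1)^d$, which bounds the number of monomials in $s$ of degree at most $d$.

Let $\phi(s)$ be the vector of monomials in $s$ of degree at most $d-e$. Then $p_s^{=e}$ is a linear function of $\phi(s)$. Choose \emph{pivots} $s_1,\dots,s_R$ greedily, as follows. Given $s_1,\dots,s_r$, let
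\[
\Sigma_r=\{s\in\Sigma:\ \phi(s)\in\operatorname{span}(\phi(s_1),\dots,\phi(s_r))\}.
\]
Let $s_{r+1}$ maximize $\nu(x_J=s)$ over $s\in\Sigma\setminus\Sigma_r$, and stop when $\Sigma_R=\Sigma$. Then $R\le Q$. Put $\lambda_r=\nu(x_J=s_r)$ and $\lambda_{R+1}=0$. The $\lambda_r$ are nonincreasing, and
\begin{equation}\label{eq:deficit}
\eta(\Sigma_r)\le\eta(\Sigma)+2^M\lambda_{r+1}.
\end{equation}

When $\lambda_r>0$, put $N_r=\lceil M/\lambda_r\rceil\ge M$. Then
\begin{equation}\label{eq:conc}
\Pr_y\bigl[\,|p_{s_r}^{\le e}|\le3N_r^2\,\sigma(1/N_r)\bigr]\ge\frac1{2N_r}.
\end{equation}
To see this, write $N=N_r$ and $\sigma=\sigma(1/N)$. The event $\{x_J=s_r,\ |p|\le\sigma\}$ has mass at least $\lambda_r-1/N\ge1/N$, so $\Pr_y[|p_{s_r}|\le\sigma]\ge1/N$. Also $\nrm{p_{s_r}^{>e}}\le N\sigma$, so $|p_{s_r}^{>e}|>2N^2\sigma$ with probability at most $1/(4N^2)$.

\begin{lemma}\label{lem:cramer}
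Let $\zeta:\cube J\to\Z^m$ have coordinates bounded in magnitude by $H_1,\dots,H_m\ge1$. Suppose that $\zeta(s^*)$ is not in the span of $\zeta(S)$, where $S\subseteq\cube J$. Then some integer combination $\pi$ of the coordinates of $\zeta$ vanishes on $S$, is nonzero at $s^*$, and has $\nrm\pi_\infty\le m!\prod_iH_i$.
\end{lemma}

\begin{proof}
Form a matrix whose columns are $\zeta(s^*)$ and a maximal independent subset of $\zeta(S)$. Choose a nonzero minor that uses all the columns. Let $\pi(s)$ be that minor with $\zeta(s^*)$ replaced by $\zeta(s)$.
\end{proof}

A \emph{dual family} for $s_1,\dots,s_r$ consists of integer polynomials $\pi_1,\dots,\pi_r$ in $s$, of degree at most $d-e$, such that for $a,b\le r$ we have $\pi_b(s_a)\ne0$ exactly when $a=b$. Lemma~\ref{lem:cramer} with $\zeta=\phi$ gives one with $\nrm{\pi_b}_\infty\le Q!$, which we call \emph{standard}. For any dual family, expanding $\phi(s)$ in the basis $\phi(s_1),\dots,\phi(s_r)$ gives
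\begin{equation}\label{eq:interp}
p_s^{=e}=\sum_{b\le r}\frac{\pi_b(s)}{\pi_b(s_b)}\,p_{s_b}^{=e}\qquad\text{for all }s\in\Sigma_r .
\end{equation}
This identity does not use the frame condition. It holds for every $e\le d$, with the pivots defined for that $e$.

\begin{lemma}\label{lem:base}
Let $(J,\Sigma)$ be a $(1,M)$-frame, let $\lambda_r>0$, and let $\pi_1,\dots,\pi_r$ be a dual family. Put $L_b=\lceil\log(2N_b)\rceil$ and $\Lambda_r=Q+\sum_{b\le r}L_b$. Then
\[
\log\frac1{\delta+\eta(\Sigma_r)}\le C\Lambda_r\log\Lambda_r+C\sum_{b\le r}L_b\log\nrm{\pi_b}_\infty .
\]
\end{lemma}

\begin{proof}
We apply Lemma~\ref{lem:cert} with $\Omega=\{x_J\in\Sigma_r\}$ and $\lambda=1/N_r$. Put $\sigma=\sigma(1/N_r)$. Split $p$ according to its degree in $y$.

The part of degree $0$ is a combination of at most $Q$ monomials in $s$. We include all monomials in $s$ of degree at most $d$ among the $\psi_i$.

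For the part of degree $1$, write $p_{s_b}^{=1}=w_b\cdot y$. By \eqref{eq:conc} and Lemma~\ref{lem:linear}, $w_b$ is a combination of at most $L_b$ integer vectors $a_{b,i}$ plus a remainder $u_b$, where
\[
\prod_i\nrm{a_{b,i}}_1\le L_b^{CL_b}\qquad\text{and}\qquad\nrm{u_b}\le L_b^{CL_b}\sigma .
\]
Include the polynomials $\pi_b(s)\,(a_{b,i}\cdot y)$ among the $\psi_i$. By \eqref{eq:interp}, what remains of this part on $\Omega$ is
\[
\xi_1=\sum_{b\le r}\frac{\pi_b(s)}{\pi_b(s_b)}\,(u_b\cdot y),\qquad\text{with}\quad\nrm{\xi_1}\le\sum_{b\le r}\nrm{\pi_b}_\infty L_b^{CL_b}\sigma .
\]

For the part of degree $j\ge2$, use \eqref{eq:interp} with $e=j$, all the pivots for $j$, and the standard dual family. Its right side is a polynomial $\xi_j$ of degree at most $d$ that agrees with this part on $\Omega$. The frame condition gives $\nrm{\xi_j}\le Q\cdot Q!\cdot M\sigma$.

Take $\xi=\sum_{j\ge1}\xi_j$. There are at most $\Lambda_r$ polynomials $\psi_i$, all of degree at most $d$, and the product of their sup norms is at most $\prod_b\nrm{\pi_b}_\infty^{L_b}L_b^{CL_b}$. Since $M\le N_r\le2^{L_r}$, each of $\log K$, $\log B$ and $\log(1/\lambda)$ in Lemma~\ref{lem:cert} obeys the claimed bound.
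\end{proof}

\begin{lemma}\label{lem:start}
Let $d\ge2$. There is a $(d-1,M)$-frame with $M\le2^{Ck}$ and $\Sigma=\cube J$. It has an index $r_0\ge1$ such that $\lambda_{r_0}>0$ and
\[
N_{r_0}\le2^{3M},\qquad\Pr[x_J\in\Sigma_{r_0}]\ge2^{-k-1},\qquad R-r_0\le k+1 .
\]
\end{lemma}

\begin{proof}
We have $\Pr[|p|\le\sigma(\eps/2)]\ge\eps/2$. Let $J$ be the set given by Lemma~\ref{lem:hub} with $e=d$. For every $s$, the polynomial $p_s^{=d}$ consists of the terms of $p^{=d}$ that avoid $J$. This gives the frame, with $M=(4/\eps)^C$.

Here $\phi(s)=(1,s)$, so $R=|J|+1$. Let $r_0$ be the last index with $\lambda_{r_0}\ge\eps2^{-M-1}$. It exists because $\lambda_1\ge\eps2^{-M}$, and it satisfies $N_{r_0}\le2^{3M}$. By \eqref{eq:deficit}, the event $x_J\in\Sigma_{r_0}$ has mass, and hence probability, at least $\eps/2$. The set $\Sigma_{r_0}$ lies in an affine space of dimension $r_0-1$, whose points are determined by $r_0-1$ of their coordinates. Thus $2^{r_0-1-|J|}\ge\eps/2$.
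\end{proof}

\subsection{Degrees one and two}

\begin{proof}[Proof of Corollary~\ref{cor:linear}]
For $d=1$, take $J=\emptyset$ and $M=4/\eps$. This is a $(1,M)$-frame with one pivot and zero deficit, for which $Q=1$, $\pi_1=1$ and $\lambda_1\ge\eps$. Apply Lemma~\ref{lem:base} with $\Lambda_1\le Ck$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:up2}]
Take the $(1,M)$-frame of Lemma~\ref{lem:start}, and let $r\ge r_0$ satisfy $\lambda_r>0$. We first improve the standard dual family for $s_1,\dots,s_r$ at the indices $b>r_0$.

For such $b$, the affine function $\pi_b=w_0+w\cdot s$ vanishes at $s_1,\dots,s_{r_0}$, and hence on $\Sigma_{r_0}$. So Lemma~\ref{lem:linear} applies to it with $L=k+1$ and every $\sigma>0$. Only finitely many tuples in $\Z^J$ obey the bounds of that lemma. Letting $\sigma\to0$, we find one such tuple $a_1,\dots,a_m$ whose span contains $w$. Then $\pi_b$ is a linear function of $\zeta(s)=(1,a_1\cdot s,\dots,a_m\cdot s)$. It follows that $\zeta(s_b)$ is not in the span of the vectors $\zeta(s_a)$ with $a\le r$ and $a\ne b$. By Lemma~\ref{lem:cramer}, we may replace $\pi_b$ so that $\log\nrm{\pi_b}_\infty\le Ck\log k$.

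For $b\le r_0$ we have $L_b\le CM$. So these indices contribute at most $M^{C_0}$ to the sum in Lemma~\ref{lem:base}, for a constant $C_0\geq1$. Put $X_r=\Lambda_r+M^{C_0}$, and note that $X_{r_0}\le2^{Ck}$. Lemma~\ref{lem:base} and \eqref{eq:deficit} give
\[
\delta+2^M\lambda_{r+1}\ge2^{-Y_r},\qquad\text{where }Y_r=CX_r(\log X_r+k\log k).
\]
So one of two things happens. Either $\log(1/\delta)\le Y_r+1$, or $\lambda_{r+1}\ge2^{-M-Y_r-1}$. In the second case $L_{r+1}\le Y_r+3M$, and hence $X_{r+1}\le5Y_r$.

Start at $r_0$, and increase $r$ until the first case holds. This happens by $r=R$, since $\lambda_{R+1}=0$, so at most $k+2$ indices are visited. While $\log X_r\le2k\log k$, we have $\log(5Y_r)\le\log X_r+\log(Ck\log k)$. For large $k$,
\[
Ck+(k+2)\log(Ck\log k)\le2k\log k,
\]
so that condition holds throughout. Therefore $\log\log(1/\delta)\le Ck+(k+2)\log(Ck\log k)$, which proves the theorem.
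\end{proof}

\section{Proofs from Section~\ref{sec:high}: Upper Bounds}\label{app:high}

We keep the notation of Appendix~\ref{app:quad}. The next lemma lowers the degree of a frame.

\begin{lemma}\label{lem:descend}
Let $(J,\Sigma)$ be an $(e,M)$-frame with $e\ge2$, and let $\lambda_r>0$. Then there is an $(e-1,2^{N_r^C})$-frame with deficit $\eta(\Sigma_r)$.
\end{lemma}

\begin{proof}
Put $N=N_r$ and $\sigma=\sigma(1/N)$. For each $b\le r$, apply Lemma~\ref{lem:hub} to $p_{s_b}^{\le e}$, using \eqref{eq:conc}. This gives a set $T_b$ of at most $N^C$ variables such that the terms of $p_{s_b}^{=e}$ that avoid $T_b$ have norm at most $N^C\sigma$. Let $J'=J\cup T_1\cup\dots\cup T_r$. Since $r\le Q\le N^C$, we have $|J'|\le N^C$. Let $\Sigma'\subseteq\cube{J'}$ consist of all extensions of points of $\Sigma_r$. Its deficit is $\eta(\Sigma_r)$.

Let $s'\in\Sigma'$ extend $s\in\Sigma_r$. The terms of $p_{s'}$ of degree at least $e$ have two sources. The first is the part of $p_s^{=e}$ that avoids $J'$. By \eqref{eq:interp}, it has norm at most $Q\cdot Q!\cdot N^C\sigma$. The second is the restriction of $p_s^{>e}$ by $s'$, which has norm at most $2^{|J'|/2}M\sigma$. The sum of these bounds is at most $M'\sigma$ for $M'=2^{N^C}$, and $\sigma\le\sigma(1/M')$.
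\end{proof}

\begin{lemma}\label{lem:iterate}
Let $(J,\Sigma)$ be an $(e,M)$-frame with $1\le e\le d-1$, and put $\tau=\delta+\eta(\Sigma)$. Let $F(N)=2^{M^C\log^2N}$ if $e=1$, and $F=A_e^{(C)}$ if $e\ge2$.
\begin{enumerate}
\item If $\lambda_r>0$, then either $\tau\ge1/F(N_r)$, or else $\lambda_{r+1}>0$ and $N_{r+1}\le F(N_r)$.
\item We have $\tau\ge1/A_{e+1}^{(C)}(M)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use induction on $e$. For the first part, we claim that
\[
\tau+2^M\lambda_{r+1}\ge\delta+\eta(\Sigma_r)\ge1/F_0(N_r)
\]
for a function $F_0$ of the same form as $F$. The first inequality is \eqref{eq:deficit}. For $e=1$, the second is Lemma~\ref{lem:base} with the standard dual family, using $r\le Q\le M^C$ and $L_b\le C\log N_r$. For $e\ge2$, it follows from Lemma~\ref{lem:descend} and the second part for $e-1$. Here we use that $2^{N^C}$ is bounded by a constant number of iterates of $A_e$ applied to $N$.

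So either $\tau\ge1/(2F_0(N_r))$ or $\lambda_{r+1}\ge2^{-M-1}/F_0(N_r)$. Since $M\le N_r$, enlarging the constant gives the first part.

For the second part, we may assume that $\tau<\eps/2$, as $M\ge4/\eps$. Then $\lambda_1\ge\eps2^{-M-1}$, so $N_1\le2^{3M}$. Apply the first part for $r=1,2,\dots$. Its first alternative holds for some $r\le R\le Q$, and therefore $1/\tau\le F^{(Q)}(2^{3M})$.

If $e=1$, then $\log\log F(N)\le2\log\log N+C\log M$. Hence $\log\log(1/\tau)\le2^{M^C}$, and $1/\tau\le A_2^{(C)}(M)$. If $e\ge2$, then $M\le A_e^{(M)}(1)$ gives
\[
1/\tau\le A_e^{(M^C)}(M)\le A_{e+1}(M^C+M)\le A_{e+1}^{(C)}(M).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upd}]
Take the frame of Lemma~\ref{lem:start}. It has $e=d-1\ge2$ and zero deficit. Apply the first part of Lemma~\ref{lem:iterate} for $r=r_0,r_0+1,\dots$. At most $k+2$ indices are visited, so
\[
1/\delta\le A_{d-1}^{(Ck)}(2^{3M}).
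\]
Since $M\le2^{Ck}$, we have $2^{3M}\le A_{d-1}^{(C)}(k)\le A_{d-1}^{(C+k)}(1)$. Thus $1/\delta\le A_d(Ck)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:alg}, part 1]
Let $\ell$ be the convex function with $\ell(0)=0$ and $\ell'(t)=\max\{-1,\min\{1,t\}\}$. On polynomials $q$ of degree at most $d$, define $\Phi(q)=\E[\ell(q)-fq]$. This function is $1$-smooth, with $\Phi(0)=0$, $\Phi\ge-1/2$ and $\nabla\Phi(q)=(\ell'(q)-f)^{\le d}$.

Put $\gamma=2^{-b}/6$. By sampling $x$ and using the given Chow vector, we can compute with high probability an estimate $G$ within $2\gamma$ of $\nabla\Phi(q)$. Start from $q=0$, and replace $q$ by $q-G$ while $\nrm G\ge8\gamma$. Each step lowers $\Phi$ by at least $\nrm G^2/2-2\gamma\nrm G\ge16\gamma^2$, so there are $O(\gamma^{-2})$ steps.

At the end, $g=\ell'(q)$ has Chow distance at most $5\gamma<2^{-\bits_d(k)}$ from $f$. Hence $\Pr[\sign(q)\ne f]\le\E|f-g|<2^{1-k}$. Each Chow parameter can be estimated from $d$-RFA examples, which gives the learning result.
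\end{proof}

\section{Proofs of the Lower Bounds}\label{app:lower}

Call $h:\cube n\to[-1,1]$ a \emph{$d$-witness} if $h^{\le d-1}=0$ and $hp\ge0$ for some nowhere zero polynomial $p$ of degree at most $d$. For $k\ge1$, let $\ell_d(k)$ be the largest integer $\ell$ for which some $d$-witness has
\[
\E|h|\ge2^{-k}\qquad\text{and}\qquad\nrm{h^{=d}}_\infty\le2^{-\ell}.
\]
The function $\ell_d$ is nondecreasing. It satisfies $\ell_d(k)\le\bits_d(k)$, so it is finite. The witness $2^{-k}x_1\cdots x_d$ shows that $\ell_d(k)\ge k$.

As in \citet{DDFS}, the linear case comes from H{\aa}stad's function.

\begin{lemma}\label{lem:seed}
For all large $n$, $\ \ell_1(n)\ge cn\log n$.
\end{lemma}

\begin{proof}
Let $f$ be the halfspace of Fact~\ref{fact:hastad}. Let the distribution $\mu$ on $\cube n$ minimize $\nrm{\E_\mu[f(x)(1,x)]}_1$, and call the minimum $\gamma$. It is positive because $f$ is a halfspace. By the minimax theorem, there are coefficients in $[-1,1]$ with $f(x)(w_0+w\cdot x)\ge\gamma$ for all $x$. Multiplying them by $(n+1)/\gamma$ and rounding gives an integer representation of $f$. Hence $\gamma\le2(n+1)n^{-cn}$.

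On $\cube{n+1}$, let $h(x_0,x)=x_0f(x_0x)\mu(x_0x)$. This function is odd, so it has mean zero. Where it is nonzero, it has the sign of the nowhere zero form $w_0x_0+w\cdot x$. Finally, $\E|h|=2^{-n}$ and $\nrm{h^{=1}}_\infty=2^{-n}\gamma$.
\end{proof}

\begin{lemma}\label{lem:amplify}
For $d\ge2$, $k_0\ge1$ and $j\ge0$, $\ \ell_d(k_0+1+j)-1\ge\ell_{d-1}^{(j)}(k_0)$.
\end{lemma}

\begin{proof}
The case $j=0$ follows from $\ell_d(k)\ge k$. It therefore suffices to show, for $k\ge2$, that
\[
\ell_d(k+1)-1\ge\ell_{d-1}(\ell_d(k)-1).
\]
Let $h(x)$, with polynomial $p$, attain $\ell=\ell_d(k)$. Let $u(y)$, with polynomial $q$, be one half of a $(d-1)$-witness on fresh variables that attains $\ell'=\ell_{d-1}(\ell-1)$. Then
\[
|u|\le1/2,\qquad\E|u|\ge2^{-\ell}\ge\nrm{h^{=d}}_\infty,\qquad\nrm{u^{=d-1}}_\infty\le2^{-\ell'-1}.
\]
Take two more variables, and put $z=(z_1+z_2)/2\in\{-1,0,1\}$. Define
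\[
\tilde h=(1-z^2)\,h(x)+z\,u(y)-z^2\,\frac{|u(y)|}{\E|u|}\,h^{=d}(x),\qquad\tilde p=p(x)+Bz\,q(y),
\]
where $B>\max|p|/\min|q|$. The polynomial $\tilde p$ has degree at most $d$ and no zeros.

When $z=0$, we have $\tilde h=h$ and $\tilde p=p$. This gives $\E|\tilde h|\ge2^{-k-1}$. When $z\ne0$, the third term of $\tilde h$ has magnitude at most $|u|$. So $|\tilde h|\le1$, and $\tilde h$ is zero or has the sign of $zq$, which is the sign of $\tilde p$.

It remains to compute $\tilde h^{\le d}$. Since $h$ has no terms of degree below $d$ and $\E z^2=1/2$, the first term contributes $h^{=d}/2$ and the third contributes $-h^{=d}/2$. Therefore $\tilde h^{\le d}=z\,u^{=d-1}$. This is homogeneous of degree $d$, with sup norm at most $2^{-\ell'-1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:low2}]
Let $k_0$ be a large constant and $t_j=\ell_1^{(j)}(k_0)$. By Lemma~\ref{lem:seed}, $t_{j+1}\ge ct_j\log t_j\ge2t_j$. Hence $\log t_j\ge j+1$, and so $t_j\ge c^jj!$. Apply Lemma~\ref{lem:amplify} with $j=k-k_0-1$.
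\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lowd}]
We show by induction on $d\ge2$ that there is an integer $C_d$ with $\ell_d(k)\ge A_d(k-C_d)$ for all $k>C_d$. The previous proof gives the case $d=2$. For $d\ge3$, put $a=C_{d-1}$. For every integer $t\ge1$,
\[
\ell_{d-1}(t+2a)\ge A_{d-1}(t+a)\ge A_{d-1}(t)+2a .
\]
Iterating gives $\ell_{d-1}^{(j)}(1+2a)\ge A_{d-1}^{(j)}(1)=A_d(j)$. Lemma~\ref{lem:amplify} with $k_0=1+2a$ completes the induction, with $C_d=2a+2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:alg}, part 2]
Choose $f$ and $g$ with error at least $2^{-k}$ and $\nrm{h^{\le d}}\le2^{1-\bits_d(k)}$. For a set $S$ of at most $d$ coordinates, the two joint laws of $x_S$ and the label are at total variation distance $\E\bigl|\E[h\mid x_S]\bigr|\le\nrm{h^{\le d}}$. By coupling the examples one at a time, the two transcripts of $m$ adaptively chosen examples are at distance at most $m2^{1-\bits_d(k)}$.
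\end{proof}

\end{document}
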